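\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NCE}{\mathrm{NCE}}
\newcommand{\Tear}{\mathrm{Tear}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Conformal large data limits for contrastive tSNE}
\author{Claude}
\date{Autonomous unpublished manuscript}

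\begin{document}
\maketitle

\begin{abstract}
Contrastive tSNE, also called InfoNC-t-SNE, replaces the normalizing sum of tSNE by $M$ random negative samples. We determine the large data limit of its optimal planar embeddings for $n$ samples from a smooth surface of disc type, at perplexity $K=n^\alpha$, without rescaling the objective. If $M$ is polynomially smaller than $\sqrt{n/K}$, then optimal embeddings are precompact up to translation and dilation, and every limit is injective and conformal, whatever the curvature and the sampling density. Among conformal maps, the limits are those whose logarithmic distances best fit the Green's function of the surface. For rotationally symmetric data the limit is the Riemann map. We compute the optimal loss to second order and show that the threshold exponent is sharp: above it the leading constant changes and optimal embeddings tear the surface.
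\end{abstract}

\section{Introduction}
Neighbor embeddings such as tSNE \cite{vdMH} draw a data set in the plane by attracting neighbors and repelling all other pairs. One would like to know whether the picture settles down as the sample grows, and what geometry it then shows. Murray and Pickarski \cite{MP} proved that minimizers of an averaged tSNE energy have no bounded limit. They proposed multiplying the attraction by a diverging factor, and found the limit of the modified energy on each fixed smooth map. This does not determine the limit of the minimizers. Finding that limit at realistic perplexities is described as a challenging open problem in \cite{HM}.

This work answers both questions for the contrastive form of tSNE \cite{DBHK} on two-dimensional data. That method keeps the Cauchy kernel of tSNE, and compares each neighbor with a few randomly drawn points through the InfoNCE loss \cite{Oord}. It is used for parametric and very large scale visualization \cite{BBK,NOMAD,HWR}. Nothing in its objective refers to angles, orientation or injectivity. We show that its optimal embeddings nevertheless converge to injective conformal maps, and we find the variational problem which selects among these maps. Drawing few negative samples is essential. Past an explicit threshold, a more accurate estimate of the normalizing sum tears the surface.

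Our results concern nearly global minimizers and surfaces of disc type. We make no claim about gradient descent, about higher intrinsic dimension, or about the globally normalized objective of \cite{vdMH}.

\section{Setup and Main Results}
\subsection{Problem Setup}
Let $\Sigma$ be a smooth compact surface, embedded in a Euclidean space of any dimension and diffeomorphic to a closed disc. Let $X_1,X_2,\dots$ be independent samples from a probability measure $\mu$ with a smooth positive density on $\Sigma$. By uniformization, $\Sigma$ has a conformal parametrization by the closed unit disc $\overline\D\subset\C=\R^2$ which is a diffeomorphism up to the boundary. We use it to identify $\Sigma$ with $\overline\D$, and write $\mu(dx)=\rho(x)\,dx$. The algorithm does not know this chart. It sees only the ambient distances, denoted $\|X_i-X_j\|$, through the tSNE affinities
\[
p_{j|i}=\frac{\exp(-\|X_i-X_j\|^2/2\sigma_i^2)}{\sum_{k\ne i}\exp(-\|X_i-X_k\|^2/2\sigma_i^2)},\qquad p_{i|i}=0 .
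\]
For an embedding $y=(y_1,\dots,y_n)\in\C^n$ put $w_{ij}=(1+|y_i-y_j|^2)^{-1}$. Given an integer $M=M_n\ge1$, the objective is
\begin{equation}\label{loss}
\NCE_n(y)=\frac1n\sum_{i,j}p_{j|i}\,\ell^{(M)}_{ij},\qquad
\ell^{(M)}_{ij}=-\E\log\frac{w_{ij}}{w_{ij}+w_{ik_1}+\dots+w_{ik_M}},
\end{equation}
where $k_1,\dots,k_M$ are independent and uniform on $\{1,\dots,n\}\setminus\{i\}$. This is the InfoNC-t-SNE loss in the form given in \cite{NOMAD,HWR}. For $M=1$ it is the loss of t-distributed stochastic triplet embedding with one degree of freedom \cite{vdMW}.

\subsection{Contrastive tSNE as Attraction-Repulsion}
For fixed $n$ and $y$, the quantity $\NCE_n(y)-\log M$ converges as $M\to\infty$ to
\[
\frac1n\sum_{i,j}p_{j|i}\log(1+|y_i-y_j|^2)+\frac1n\sum_i\log\Big(\frac1{n-1}\sum_{k\neq i}w_{ik}\Big).
\]
These are the attraction of tSNE and its repulsion, normalized row by row. For finite $M$ the two terms do not separate. We show in the appendix that
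\begin{equation}\label{sandwich}
\log\big(1+M\ell^{(1)}_{ij}\big)\le \ell^{(M)}_{ij}\le M\ell^{(1)}_{ij},\qquad\text{where}\quad
\ell^{(1)}_{ij}=\E_k\log\Big(1+\frac{1+|y_i-y_j|^2}{1+|y_i-y_k|^2}\Big).
\end{equation}
A pair with small loss therefore pays roughly the \emph{product} of an attraction and a local repulsion. This product is nearly invariant under dilation of a large embedding, so the imbalance between the two terms found in \cite{MP} does not arise.

\subsection{Perplexity and Bandwidth}
Each $\sigma_i$ is determined by the usual equation $\exp(-\sum_jp_{j|i}\log p_{j|i})=K$. We take $K=n^\alpha$ with any fixed $\alpha\in(0,1)$, and set
\[
N=\frac nK,\qquad h^2=\frac1{2\pi eN},\qquad L=\log\frac1h,\qquad \sigma(x)=\frac h{\sqrt{\rho(x)}}.
\]
Thus $L$ is comparable to $\log n$. Throughout, $\xi$ is a standard Gaussian vector in $\R^2$ and $x^+=x+\sigma(x)\xi$. Positive constants $c,C$ may change from line to line. The following quantitative form of the bandwidth asymptotics in \cite{MP} is the only fact about the sample that we use.

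\begin{prop}[Local Adaptivity]\label{adapt}
Almost surely, for all large $n$, there is a measurable map $\iota:\D\to\{1,\dots,n\}$ with the following properties.
\begin{enumerate}
\item[(i)] $|X_{\iota(x)}-x|\le n^{-c}h$ and $\mu(\iota^{-1}(i))=(1+O(n^{-c}))/n$ for all $x$ and $i$.
\item[(ii)] For every $i$, the indices $j$ with $|X_j-X_i|>L\sigma(X_i)$ have $p_{\cdot|i}$-mass at most $n^{-3}$.
\item[(iii)] If $|x|\le1-\sqrt h$, $i=\iota(x)$, $j\ne i$ and $|X_j-x|\le2L\sigma(x)$, then $p_{j|i}=(1+O(n^{-c}))\,\P_\xi(\iota(x^+)=j)$.
\end{enumerate}
\end{prop}

\subsection{Main Results}
Let $\cC$ be the set of injective holomorphic or antiholomorphic maps $\D\to\C$. These are the conformal embeddings of the interior of $\Sigma$ in the plane. We say that embeddings $y^n$ \emph{converge to} $T\in\cC$ if there are $a_n\in\C$ and $D_n>0$ such that $\hat y_i=(y^n_i-a_n)/D_n$ satisfies, for every $\epsilon>0$,
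\[
\frac1n\sum_{i,j}p_{j|i}\,\one\Big\{|\hat y_i-T(X_i)|+h^{-1}\big|(\hat y_j-\hat y_i)-(T(X_j)-T(X_i))\big|>\epsilon\Big\}\to0 .
\]
This controls both the global picture and the displacements between neighbors. All results below hold on the almost sure event of Proposition \ref{adapt}.

\begin{theorem}[Conformality]\label{thm:conf}
Let $M\le N^\beta$ with $\beta<1/2$, and suppose that $\NCE_n(y^n)\le\inf\NCE_n+O(M/N)$. Then every subsequence of $(y^n)$ has a further subsequence which converges to some $T\in\cC$, with $D_n/\sqrt N\to\infty$.
\end{theorem}

In particular the limit has no cuts, folds or overlaps, although the objective is minimized over all of $\C^n$. All smooth conformal embeddings have the same loss to leading order, and the choice among them is made at the next order. Let $G(x,x')=\log|1-\overline{x'}x|-\log|x-x'|$ be the Dirichlet Green's function, and define
\begin{equation}\label{W}
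\cW(T)=\frac1\pi\int_\D\int_\D\Big|\nabla_x\Big(\log|T(x)-T(x')|+G(x,x')\Big)\Big|^2dx\,\mu(dx').
\end{equation}
This energy does not depend on the chart. Let $\gamma$ denote Euler's constant.

\begin{theorem}[Consistency]\label{thm:cons}
The energy $\cW$ attains its minimum on $\cC$. If $M\le N^\beta$ with $\beta<1/2$, then
\[
\inf\NCE_n=\frac M{eN}\Big(\log N+1+\gamma+\int_\D\log\big(\pi(1-|x|^2)^2\rho(x)\big)\,\mu(dx)+\min_\cC\cW+o(1)\Big).
\]
If $\NCE_n(y^n)\le\inf\NCE_n+o(M/N)$, then the limits in Theorem \ref{thm:conf} minimize $\cW$.
\end{theorem}

We do not know whether the minimizer of $\cW$ is always unique up to similarity. In the following case it is unique and explicit.

\begin{cor}[Riemann Map]\label{cor}
Suppose that the chart can be chosen so that $\int x^k\,\mu(dx)=0$ for all integers $k\ge1$. Then the minimizers of $\cW$ are exactly the similarities. Hence, for $M\le N^\beta$ with $\beta<1/2$, any embeddings with loss $\inf\NCE_n+o(M/N)$ converge, after rotations and reflections, to this chart $\Sigma\to\D$. If there is no such chart, then no minimizer of $\cW$ maps onto a round disc.
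\end{cor}

The hypothesis holds for all rotationally symmetric data. For uniform samples from a spherical cap, for example, contrastive tSNE computes the stereographic projection. For the uniform flat disc the optimal loss is $\frac M{eN}(\log N+\gamma+o(1))$.

Our last result shows that the exponent $1/2$ is a true threshold. Call a pair $(i,j)$ \emph{torn} if $\ell^{(M)}_{ij}>L^{-2}$, and let $\Tear(y)=\frac1n\sum_{(i,j)\text{ torn}}p_{j|i}$.

\begin{theorem}[Phase Transition]\label{thm:phase}
Let $M=N^{\beta+o(1)}$ with $0\le\beta<1$. Then
\[
\inf\NCE_n=\big(\min\{1,\,2-2\beta\}+o(1)\big)\frac{M\log N}{eN}.
\]
If $\beta>1/2$ and $\NCE_n(y^n)\le(1+o(1))\inf\NCE_n$, then $\Tear(y^n)=N^{\beta-1+o(1)}$.
\end{theorem}

\begin{remark}
For a smooth embedding $T$ of $\overline\D$, the configuration $y_i=nT(X_i)$ has $\Tear(y)\le n^{-3}$. A cut of unit length severs a fraction of order $N^{-1/2}$ of the neighbor pairs. For $\beta>1/2$, optimal embeddings therefore tear as many pairs as would cuts of total length $N^{\beta-1/2+o(1)}$.
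\end{remark}

\section{Related Works}
Much of the theory of tSNE concerns well-clustered data and the early exaggeration phase \cite{AHK,CM,LS}, while \cite{BSV,LM} exhibit data on which the method misleads. Auffinger and Fletcher \cite{AF} obtained limits of minimizers when the perplexity is proportional to $n$. In that regime the limiting problem keeps a positive bandwidth.

The vanishing bandwidth regime was introduced in \cite{MP}, which is our starting point. There the perplexity rule is shown to produce the Dirichlet energy $\int|\nabla T|^2\rho^{1-2/d}$ on $d$-dimensional data. The weight disappears when $d=2$, and this is the source of the conformal invariance in our results. Calder, Huang, Murray and Pickarski \cite{CHMP} found the limit of the original tSNE energy on dilated smooth maps. They solved the limiting problem in dimension one, and showed that it has no minimizer when the embedding lowers the dimension. Haridas and Murray \cite{HM} construct infinite families of critical points for symmetric data. None of these three works proves convergence of discrete minimizers.

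Damrich, B\"ohm, Hamprecht and Kobak \cite{DBHK} introduced InfoNC-t-SNE as a sampling approximation of tSNE. The geometry learned by InfoNCE is usually studied in the limit of infinitely many negatives \cite{WI,Zim}, and \cite{Whi} bounds the error of this approximation. Our results describe the opposite regime, where the neighborhoods shrink faster than the negatives can resolve them. Corollary \ref{cor} is comparable to the theorem of Rodin and Sullivan \cite{RS} that circle packings approximate the Riemann map. There, however, injectivity and the shape of the image are built into the construction.

The proofs borrow several ideas. The splitting into a logarithmic term, a core constant and a renormalized energy follows Ginzburg--Landau theory \cite{BBH}. Lemma \ref{cap} is a nonlocal form of Carleman's condenser inequality \cite{Car}, proved with a smoothing operator of the type used in \cite{BIK,GGHS}. Integration over all circles or spheres is familiar from M\"obius energies of knots \cite{LO}, and the potential $P_T$ below is a renormalized potential in the sense of \cite{OH}. Absolute continuity is obtained by M\"uller's combination of isoperimetry and the maximal function \cite{Mul}. For injective maps, the integral in \eqref{distortion} reduces to the mean distortion studied in \cite{AIMO}.

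\section{Proof of Main Results}
The main difficulty is a lower bound, accurate to second order, for completely arbitrary embeddings. We distribute the loss of each triple (point, neighbor, negative) among the circles in the plane which pass through it. The isoperimetric inequality on the data side then forces each circle to receive at least $4\pi$ times the mass it encloses. Sections \ref{sec:circ} and \ref{sec:low} prove this bound, and Section \ref{sec:conf} analyzes the case of near equality.

\subsection{Stochastic Convergence of the Bandwidths}
\begin{proof}[Proof of Proposition \ref{adapt}]
Let $\kappa=K^{-1/5}$, and partition $\D$ into cells of diameter at most $\kappa h$ and area at least $c\kappa^2h^2$. By Chernoff's bound, a cell contains $(1+O(\kappa))$ times its expected number of samples, except with probability $2\exp(-c\kappa^4K)$. By Borel--Cantelli this eventually holds in all cells. Dividing each cell into parts of equal mass, one for each of its samples, gives (i).

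The perplexity at $X_i$ increases with the bandwidth $\varsigma$. Writing $e_j=\|X_i-X_j\|^2/2\varsigma^2$, it equals
\begin{equation}\label{perp}
\Big(\sum_{j\ne i}e^{-e_j}\Big)\exp\Big(\sum_{j\neq i}e_je^{-e_j}\Big/\sum_{j\neq i}e^{-e_j}\Big).
\end{equation}
Ambient and chart distances are comparable, so by (i) the first factor is at least $cn\varsigma^2$ for $h\le\varsigma\le1$. Hence $\sigma_i\le Ch$. Each $X_i$ has another sample within distance $h$, so every $p_{j|i}$ in (ii) is at most $e^{-cL^2}$. This proves (ii).

Now let $x,i$ be as in (iii), and let $\lambda(x)$ be the length distortion of the conformal chart. If $|z-x|\le ChL$ and $j=\iota(z)$, then
\[
\|X_i-X_j\|^2=\lambda(x)^2|z-x|^2+O(n^{-c}h^2).
\]
Take $\varsigma=\lambda(x)\varsigma'$ with $\varsigma'/\sigma(x)\in[1/2,2]$. By (i), the sums in \eqref{perp} equal $n\rho(x)$ times the corresponding Gaussian integrals, with relative error $O(n^{-c})$. Thus the first factor is $2\pi\varsigma'^2n\rho(x)(1+O(n^{-c}))$ and the second is $e+O(n^{-c})$. Monotonicity gives $\sigma_i=\lambda(x)\sigma(x)(1+O(n^{-c}))$, and substituting this into $p_{j|i}$ gives (iii).
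\end{proof}

We use the proposition to pass to a continuum model. Let $x,x^-\sim\mu$ and $\xi$ be independent. Given an embedding and numbers $a\in\C$, $D>0$, set $T(x)=(y_{\iota(x)}-a)/D$ and $b=1/D$, and extend $T$ by zero outside $\D$. Within the continuum model we write
\[
y=T(x),\quad y^\pm=T(x^\pm),\quad t=|y^+-y|,\quad s=|y^--y|,
\]
\[
\hat q=\min\Big\{L,\ \log\Big(1+\frac{b^2+t^2}{b^2+s^2}\Big)\Big\},\qquad q=\log\big(1+\min\{1,t/s\}^2\big),
\]
with $q=\log2$ when $s=0$. Then $\hat q\ge q$, and neither quantity depends on $a$ or $D$. Split the event $\{|x|\le1-\sqrt h,\ |\xi|\le L\}$ into the part $J$ where $(\iota(x),\iota(x^+))$ is torn and the intact part $I$. We claim that
\begin{equation}\label{transfer}
\P(J)\le2\,\Tear\le2L^2\,\NCE_n,\qquad h^{-2}\E[\hat q\one_I]\le(1+2L^{-2})\frac{\NCE_n}{Mh^2}+o(1).
\end{equation}
Indeed, \eqref{sandwich} gives $M\ell^{(1)}_{ij}\le(1+L^{-2})\ell^{(M)}_{ij}$ for intact pairs, and Proposition \ref{adapt} compares the two laws off the diagonals. The event $\iota(x^+)=\iota(x)$ has conditional probability $O(1/K)$. It is absorbed because $\ell^{(M)}_{ii}\le\ell^{(M)}_{ij}$ for every $j$. The event $\iota(x^-)=\iota(x)$ adds at most $2L/n=o(h^2)$ to $\E\hat q$.

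\begin{defn}\label{config}
A \emph{configuration} consists of
\begin{itemize}
\item a convex domain $\Omega$ with $B(0,1/2)\subset\Omega\subset B(0,1)$;
\item a probability measure $\mu=\rho\,dx$ on $\Omega$ with $\rho,\,1/\rho,\,|\nabla\rho|\le C_0$;
\item a small $h>0$ and a bounded measurable map $T:\C\to\C$;
\item a partition of $\Omega\times\{|\xi|\le L\}$ into sets $I$ and $J$ with $\P(J)\le h^{1+c_0}$.
\end{itemize}
Here $L,\sigma,x^\pm$ and $q$ are defined from $h,\rho,T$ as above. The energy of the configuration is $E_0=h^{-2}\E[q\one_I]$.
\end{defn}

Configurations arise by conditioning $x$ and $x^-$ to lie in a disc or square $\Omega\subset B(0,1-\sqrt h)$ of mass $m$, and then translating and dilating $\Omega$. The new parameter is $h/\sqrt m$, the point $x^+$ is unchanged, and $I,J$ are restricted to the new range of $\xi$. We then have
\begin{equation}\label{localize}
mE_0\le h^{-2}\E\big[q\one_I\one_{\{x,x^-\in\Omega\}}\big],
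\end{equation}
where the right side refers to the original model. In the next two subsections we work with a general configuration, and constants depend only on $C_0$ and $c_0$.

\subsection{Condensers and Circles}\label{sec:circ}
For measurable $f:\C\to[0,1]$ let $\Delta f=f(x^+)-f(x)$ and
\[
\cD(f)=h^{-2}\E\big[|\Delta f|^2\one_I\big],\qquad \cJ(f)=h^{-1}\E\big[|\Delta f|\one_J\big].
\]
Let $\Phi$ be the probability density proportional to $(e^{-|\xi|^2/2}-e^{-L^2/2})_+$, and set $\tilde f(x)=\int\Phi(\xi)f(x+\sigma(x)\xi)\,d\xi$. Differentiating the kernel in a unit direction $v$ gives
\[
\partial_v\tilde f(x)=-\frac1{\sigma(x)}\int\big[v\cdot\nabla\Phi+(2\Phi+\xi\cdot\nabla\Phi)\,\partial_v\sigma\big]\,\Delta f\,d\xi .
\]
The bracket vanishes for $|\xi|>L$. It is bounded by the Gaussian density times $|v\cdot\xi|+Ch(1+|\xi|^2)$. We use Cauchy--Schwarz on $I$, the bound $|\xi|\le L$ on $J$, and $\sigma^{-2}=\rho/h^2$. This gives functions $H_1,H_2$ on $\Omega$ with
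\begin{equation}\label{smooth}
|\nabla\tilde f|\le H_1+H_2,\qquad \int H_1^2\,dx\le(1+Ch)\cD(f),\qquad \int H_2\,dx\le CL\cJ(f).
\end{equation}
Jensen's inequality also gives
\begin{equation}\label{close}
\int|\tilde f-f|^2\,d\mu\le C\big(h^2\cD(f)+h\cJ(f)\big).
\end{equation}

\begin{lemma}\label{cap}
(a) Let $h^{1/4}\le\eta\le1/4$ and $0<\omega\le1$. Put $\Omega_\omega=\{x\in\Omega:\mathrm{dist}(x,\partial\Omega)>\omega\}$, $V=\mu(f>0)$ and $V_\omega=\mu(\{f=1\}\cap\Omega_\omega)$. Then
\[
\cD(f)\big(\mu(0<f<1)+\eta^2V\big)\ge4\pi V_\omega-C\Big(\eta V+\min\{V,h^2\eta^{-6}\}+\frac{V^{3/2}}\omega+L\cJ(f)\Big).
\]
(b) If $\mu(f=0)\ge1/2$ and $1\le\lambda\le L$, then
\[
\mu(f=1)^{1/12}\le Ch^{-2}\E\big[\min\{|\Delta f|,1/\lambda\}^2\one_I\big]+Ch^c .
\]
\end{lemma}
\begin{proof}
(a) Let $g=\min\{1,(\tilde f-\eta)_+/(1-2\eta)\}$ and $\epsilon=\mu(|\tilde f-f|>\eta)$. Outside a set of mass $\epsilon$, we have $g=f$ wherever $f\in\{0,1\}$. We may assume $\cD(f)\le4\pi\eta^{-2}$, since otherwise the left side exceeds $4\pi V$. Then \eqref{close} gives
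\[
(1+\cD(f))\,\epsilon\le C\big(h^2\eta^{-6}+\cJ(f)\big).
\]
In particular the claim is trivial if $\epsilon>V$, so assume $\epsilon\le V$.

Apply the sharp Sobolev inequality $\sqrt{4\pi}\|F\|_{L^2(\R^2)}\le\|\nabla F\|_{L^1(\R^2)}$ to $F=g\sqrt\rho\,\min\{1,\mathrm{dist}(\cdot,\Omega^c)/\omega\}$. By \eqref{smooth} and Cauchy--Schwarz on $\{0<g<1\}$,
\[
\sqrt{4\pi(V_\omega-\epsilon)_+}\le(1+C\eta)\sqrt{\cD(f)\big(\mu(0<f<1)+\epsilon\big)}+CL\cJ(f)+C\frac V\omega .
\]
For nonnegative numbers, $A_1\le A_2+A_3$ implies $A_2^2\ge A_1^2-2A_1A_3$. This proves (a) with $h^2\eta^{-6}$ in place of the minimum. The version with $V$ in its place is trivial.

(b) We may assume that $h^{-2}$ times the expectation is at most one. Move the pairs with $|\Delta f|>1/\lambda$, which have probability at most $h^2L^2$, from $I$ to $J$. Afterwards $L\cJ(f)\le h^c$, and $\cD(f)$ is at most $h^{-2}$ times the expectation. Take $\eta=1/4$, so that $\epsilon\le Ch$ and $\mu(g=0)\ge1/4$. The Sobolev--Poincar\'e inequality for $g^{12}$ gives
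\[
\|g\|_{24}^{12}\le C\|\nabla(g^{12})\|_1\le C\|g\|_{24}^{11}\sqrt{\cD(f)}+Ch^c .
\]
Thus $\|g\|_{24}^2\le C\cD(f)+Ch^c$, and (b) follows.
\end{proof}

We will apply the lemma to smoothed indicators of discs in the embedding space. With $\eta=\eta(r)=(h/r)^{1/8}$, define
\[
F_{z,r}(y)=\min\Big\{1,\frac1\eta\log_+\frac r{|y-z|}\Big\},\qquad
\chi_{z,r}=\one_{\{0<F_{z,r}<1\}}+\eta^2\one_{\{F_{z,r}>0\}} .
\]
The share of a triple $(y,y^+,y^-)$ assigned to circles of radius $r$ is
\begin{equation}\label{share}
a(r)=\int_\C|F_{z,r}(y^+)-F_{z,r}(y)|^2\,\chi_{z,r}(y^-)\,\frac{dz}{\pi r^2}.
\end{equation}
Let $\phi_0=\arg\big((y^+-y)/(y-y^-)\big)$, chosen arbitrarily if $t=0$. For $s>0$ define a probability measure on radii by
\[
\Pi(U)=\frac2\pi\int_{-\pi/2}^{\pi/2}\cos^2(\phi+\phi_0)\,\one_U\Big(\frac s{2\cos\phi}\Big)d\phi .
\]
Here $\phi$ parametrizes the circles through $y$ and $y^-$ by their normal direction at $y$. The total mass of $\Pi$ does not depend on $\phi_0$, and this is what makes the final constant sharp.

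\begin{lemma}\label{circle}
Let $R$ exceed a large absolute constant, let $U\subset[Rh,\infty)$ be an interval, and put $\eta_*=\eta(\max\{s,Rh\})$. Then $\int_Ua(r)\,dr/r\le CR^{-1/8}$. If $t<s/2$, then only radii $r\ge s/4$ contribute, and
\[
\int_Ua(r)\frac{dr}r\le q\big(\Pi(U)+C\eta_*^{1/6}\big).
\]
The constant $C$ is absolute.
\end{lemma}
\begin{proof}
Integrating $\chi_{z,r}(y^-)$ alone gives $a(r)\le3\eta(r)$, which proves the first claim. Let $t<s/2$. A contributing disc contains $y^-$ and a point of the segment $[y,y^+]$, so $r\ge s/4$. The integral is therefore at most $C\eta_*$, which suffices when $t/s\ge\epsilon:=\eta_*^{1/3}$.

Assume $t/s<\epsilon$. By Jensen's inequality along the segment, we may replace the squared difference in \eqref{share} by $|(y^+-y)\cdot\nabla F_{z,r}(y_*)|^2$, provided our bound is uniform in $y_*\in[y,y^+]$. The term $\eta^2\one_{\{F_{z,r}>0\}}$ then contributes at most $C\eta(r)t^2/r^2$ at radius $r$, and at most $C\eta_*t^2/s^2$ in total.

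For the other term put $s_*=|y_*-y^-|$, $r_1=|y_*-z|$, $r_2=|y^--z|$ and $\zeta=(y_*-y^-)/(y_*-z)$. Then
\[
r_1=s_*/|\zeta|,\qquad r_2=r_1|1-\zeta|,\qquad dz=r_1^4s_*^{-2}\,d\zeta .
\]
Replacing $y$ by $y_*$ changes $\log s$ and $\phi_0$ by $O(\epsilon)$. Since $r_1\le r$, the term is at most
\begin{equation}\label{zeta}
\frac{t^2}{\pi s_*^2}\int_\C\big(\cos^2(\arg\zeta+\phi_0)+C\epsilon\big)\int_U\frac{\one\{re^{-\eta(r)}<r_1,r_2<r\}}{\eta(r)^2}\,\frac{dr}r\,d\zeta .
\end{equation}
Write $1-\zeta=e^{u+i\vartheta}$ and $\eta_1=\eta(r_1)$. Contributing radii satisfy $\eta(r)\le\eta_1\le(1+C\eta_*)\eta(r)\le C\eta_*$. The inner integral is thus at most
\[
(1+C\eta_*)\,\eta_1^{-2}(\eta_1-|u|)_+ ,
\]
and it vanishes unless $\eta_1\le C\eta_*$ and $r_1$ is within a factor $1+C\eta_*$ of $U$.

On a dyadic shell $|\zeta|\approx d\le\epsilon$, the number $\eta_1$ is constant up to a factor two, and the set $\{|u|\le\eta_1\}$ has area at most $Cd\eta_1$. The region $|\zeta|\le\epsilon$ therefore contributes at most $C\epsilon t^2/s^2$.

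For $|\zeta|>\epsilon$ let $\zeta_0=1-e^{i\vartheta}$, so that $\zeta/\zeta_0=1+O(\epsilon)$. We may replace $\arg\zeta$ by $\arg\zeta_0$, and $\eta_1$ by $(1+C\epsilon)\eta(s_*/|\zeta_0|)$, at the cost of a factor $1+C\epsilon$. The tent function then integrates to one in $u$, and $d\zeta=(1+O(\epsilon))\,du\,d\vartheta$. By the inscribed angle theorem, $\zeta_0=2\cos\phi\,e^{i\phi}$ with $d\vartheta=2\,d\phi$. Hence \eqref{zeta} is at most $(t/s)^2(\Pi(U')+C\epsilon)$, where $U'$ is obtained by moving the endpoints of $U$ outward by a factor $1+C\epsilon$. Finally, $\Pi(U')\le\Pi(U)+C\sqrt\epsilon$ and $(t/s)^2\le(1+C\epsilon)q$.
\end{proof}

Let $A=3C$, with $C$ from the lemma, and put $\theta(r)=1-A\eta(r)^{1/6}$. For $R\ge R_0$, a large constant, and $Rh\le\delta\le1$, we have $0\le\theta\le1$ on $[Rh,\delta]$. Define
\[
\cA_{R,\delta}=\int_{Rh}^\delta\theta(r)a(r)\frac{dr}r .
\]
No triple is charged more than its loss:
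\begin{equation}\label{dominate}
\cA_{R,\delta}\le q\quad\text{always},\qquad \cA_{R,\delta}\le q/2\quad\text{if }t\ge s/2 .
\end{equation}
If $t\ge s/2$, this follows from the first claim of the lemma. If $t<s/2$, apply the lemma to the superlevel sets of $\theta\one_{[Rh,\delta]}$, which are intervals. This gives $\cA_{R,\delta}\le q\big(\int_{[Rh,\delta]}\theta\,d\Pi+C\eta_*^{1/6}\big)$. On $[s/2,s]$ we have $\theta\one_{[Rh,\delta]}\le1-A\eta_*^{1/6}$, and $\Pi([s/2,s])\ge\frac23-\frac{\sqrt3}{2\pi}>\frac13$. This proves \eqref{dominate}.

\subsection{The Lower Bound}\label{sec:low}
Let $\nu=T_\#\mu$, and let $V(z,r)$ be the $\nu$-mass of the closed disc of center $z$ and radius $r$. If $\nu$ has an atom of mass at least $1/2$, then $E_0\ge ch^{-2}$. Otherwise we can translate and dilate $T$ so that
\begin{equation}\label{normal}
V(z,1)<1/2\quad\text{for all }z,\qquad V(0,2)\ge1/2 .
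\end{equation}
The errors in Lemma \ref{cap} are large where $\nu$ is very concentrated or very spread out. We control both by a weighted part of the energy,
\[
S=h^{-2}\E\big[q\,V(y^-,s+t)^{1/6}\one_I\big].
\]

\begin{lemma}\label{apriori}
Under \eqref{normal}, for $1\le\lambda\le L$,
\[
\E V(y^-,e^{-\lambda})^{1/4}+\sup_zV(z,e^{-\lambda}/2)^{5/4}+\nu\big(|y|\ge6e^\lambda\big)\le C\,\frac{S+1}{\lambda^2}.
\]
\end{lemma}
\begin{proof}
Fix $y^-$, and let $S(y^-)$ be the corresponding conditional version of $S$. Put $v=V(y^-,e^{-\lambda})$ and $f=\min\{1,\lambda^{-1}\log_+(1/|T-y^-|)\}$. Considering $t<s/2$ and $t\ge s/2$ separately, we find
\begin{equation}\label{logcut}
\min\{|\Delta f|,1/\lambda\}^2\le Cq/\lambda^2 .
\end{equation}
Moreover $\Delta f\neq0$ implies $V(y^-,s+t)\ge v$. Lemma \ref{cap}(b), multiplied by $v^{1/6}$, gives $v^{1/4}\le CS(y^-)/\lambda^2+Ch^c$. Averaging over $y^-$ bounds the first term. The second term is at most the first, because $V(y^-,2r)\ge V(z,r)$ whenever $|y^--z|\le r$.

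For the third term take $f=\min\{1,\lambda^{-1}\log_+(|T|/6)\}$. If $|y^-|\le2$, then \eqref{logcut} holds again, and $\Delta f\ne0$ implies $V(y^-,s+t)\ge1/2$. Apply Lemma \ref{cap}(b) and average over these $y^-$, which have mass at least $1/2$.
\end{proof}

\begin{prop}\label{lower}
Every configuration has $E_0\ge4\pi L-C$. Under \eqref{normal} we have $E_0\ge4\pi L+S/4-C$, and for $R\ge R_0$ and $Rh\le\delta\le1/2$,
\[
h^{-2}\E[\cA_{R,\delta}\one_I]\ge4\pi\log\frac\delta{Rh}-C(S+1)\Big((\log R)^{-1/5}+\big(\log\tfrac1\delta\big)^{-1/5}\Big).
\]
\end{prop}
\begin{proof}
We may assume \eqref{normal}. Put $\psi(\lambda)=\min\{1,(S+1)/\lambda^2\}^{3/5}$. Fix $r\in[R_0h,1]$, and write $\psi_1=\psi(\log\frac1r)$ and $\psi_2=\psi(\log\frac rh)$. Apply Lemma \ref{cap}(a) to $f=F_{z,r}\circ T$ with $\omega=\psi_1$, and integrate against $dz/\pi r^2$. The terms on the right behave as follows.
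\begin{itemize}
\item $V_\omega$ integrates to $e^{-2\eta}\mu(\Omega_\omega)\ge1-C\eta-C\psi_1$, and $V$ integrates to one.
\item $V^{3/2}$ integrates to at most $\E V(y^-,2r)^{1/2}$. By Lemma \ref{apriori}, this is at most
\[
\sup_zV(z,2r)^{1/4}\;\E V(y^-,2r)^{1/4}\le C\psi_1^{1/3}\psi_1^{5/3}=C\psi_1^2 .
\]
\item For $\min\{V,h^2\eta^{-6}\}$, note that $h^2\eta^{-6}=r^2\eta^{10}$. Use this bound when $|z|\le6\eta^{-4}+1$, and the bound $V$ otherwise. The integral is at most $C\eta^2+\nu(|y|\ge6\eta^{-4})\le C\psi_2$.
\item $L\cJ(f)$ integrates to at most $2Lh^{c_0}\le C\psi_1$.
\end{itemize}
Now insert the weight $\theta(r)\big(1-V(z,7r)^{1/6}\big)\in[0,1]$ before integrating. This lowers the main term by at most $4\pi\big(A\eta^{1/6}+\E V(y^-,8r)^{1/6}\big)$, which is at most $C(\psi_1+\psi_2)$ by H\"older's inequality and Lemma \ref{apriori}. Let $a'(r)\le a(r)$ be the integral \eqref{share} with the extra factor $1-V(z,7r)^{1/6}$. Since $x^-$ is independent of $(x,\xi)$, we have shown that
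\begin{equation}\label{scale}
h^{-2}\E\big[\theta(r)a'(r)\one_I\big]\ge4\pi-C(\psi_1+\psi_2).
\end{equation}
Integrating against $dr/r$ over $[Rh,\delta]$ proves the last claim.

If $t<s/2$, a contributing disc contains $y^-$ and has $r\ge s/4$. Hence $V(z,7r)\ge V(y^-,s+t)$. Together with \eqref{dominate}, this gives for every triple
\[
\int_{R_0h}^1\theta(r)a'(r)\frac{dr}r\le q\Big(1-\frac12V(y^-,s+t)^{1/6}\Big).
\]
Since $\int_0^\infty\psi=6\sqrt{S+1}$, integrating \eqref{scale} yields $E_0-S/2\ge4\pi L-C\sqrt{S+1}$. The first two claims follow.
\end{proof}

\subsection{The Upper Bound}\label{sec:up}
We return to the sample. For holomorphic $T\in\cC$ and $\delta>0$ put
\[
P_T(x',\delta)=\int_{\{|T(x)-T(x')|>\delta\}}\frac{|T'(x)|^2}{|T(x)-T(x')|^2}\,dx+2\pi\log\delta .
\]
We show in the appendix that this is nondecreasing in $\delta$, and constant for small $\delta$. Call the constant value $P_T(x')$, and define
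\[
\cQ(T)=2\pi(\gamma-\log2)+\int\big(2P_T-4\pi\log|T'|+2\pi\log\rho\big)\,d\mu .
\]
Koebe's distortion theorem gives $|\log|T'(x)||\le C_T+3\log\frac1{1-|x|}$, so $\log|T'|$ is integrable. The appendix also shows that
\begin{equation}\label{QW}
h^2\big(4\pi L+\cQ(T)\big)=\frac1{eN}\Big(\log N+1+\gamma+\int\log\big(\pi(1-|x|^2)^2\rho\big)\,d\mu+\cW(T)\Big).
\end{equation}
We will use two elementary facts. For $d,\delta>0$,
\begin{equation}\label{core}
0\le\frac1{\pi d^2}\int_{|z|<\delta}\log\Big(1+\frac{d^2}{|z|^2}\Big)dz-1-\log\frac{\delta^2}{d^2}\le\frac{d^2}{\delta^2},\qquad
\E\big[|\xi|^2(1-\log|\xi|^2)\big]=2(\gamma-\log2).
\end{equation}

\begin{prop}\label{upper}
For any sequence $M$, we have $\inf\NCE_n\le Mh^2\big(4\pi L+\inf\cQ+o(1)\big)$.
\end{prop}
\begin{proof}
First let $T$ be holomorphic and injective near $\overline\D$, and take $y_i=nT(X_i)$. By \eqref{sandwich} we may assume $M=1$. Every triple $(i,j,k)$ has loss $O(L)$. With $c$ as in Proposition \ref{adapt}(i), each of the following classes contributes $o(h^2)$:
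\begin{itemize}
\item the pairs $(i,j)$ in Proposition \ref{adapt}(ii);
\item the pairs $(i,k)$ with $|X_i-X_k|\le n^{-c/2}h$, which have mass $O(n^{-c}h^2)$;
\item the remaining triples with $|X_i|\ge1-2\sqrt h$, since these $i$ have mass $O(\sqrt h)$ and $\ell^{(1)}_{ij}\le Ch^2L^3$.
\end{itemize}
For all other triples we use Proposition \ref{adapt} and Taylor's formula. After decreasing $c$, they give
\begin{equation}\label{upcont}
\NCE_n(y)\le(1+O(n^{-c}))\,\E\log\Big(1+\frac{d^2|T'(x)|^2}{|T(x)-T(x^-)|^2}\Big)+o(h^2),\qquad d=\sigma(x)(|\xi|+n^{-c}).
\end{equation}
Split the expectation at $|x-x^-|=\delta:=\sqrt h$. In the near region we freeze $\rho$ and $T'$, with relative error $O(\delta)$. By \eqref{core}, this region contributes at most
\[
2\pi h^2\Big(\log\frac{\delta^2}{h^2}+\int\log\rho\,d\mu+\gamma-\log2+o(1)\Big).
\]
In the far region we use $\log(1+u)\le u$ and integrate first in $\xi$ and $x$. Points $x^-$ within $C\delta$ of the boundary contribute $o(h^2)$. For the others, $T$ maps the circle $|x-x^-|=\delta$ to within $O(\delta^2)$ of the circle of radius $\delta|T'(x^-)|$ about $T(x^-)$. The far region therefore contributes at most
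\[
2h^2\int\big(P_T-2\pi\log(\delta|T'|)\big)\,d\mu+o(h^2).
\]
The sum is $h^2(4\pi L+\cQ(T)+o(1))$.

For general $T$ with $\cQ(T)<\infty$, let $T_\lambda(x)=T(\lambda x)$ with $\lambda<1$. Since $T_\lambda(\D)\subset T(\D)$, we have $P_{T_\lambda}(x)\le P_T(\lambda x)$. Both $P_T$ and $\log|T'|$ are integrable, so $\limsup_{\lambda\to1}\cQ(T_\lambda)\le\cQ(T)$. The infimum is finite because $0\le\cW(\mathrm{id})<\infty$.
\end{proof}

\subsection{Conformality of the Limit}\label{sec:conf}
\begin{proof}[Proof of Theorem \ref{thm:conf}]
Condition on $\Omega=B(0,1-\sqrt h)$. This changes $\rho$ and $h$ by factors $1+O(\sqrt h)$, which affect none of the limits below, so we keep the notation. By \eqref{transfer} and Proposition \ref{upper}, we have $\P(J)\le CMh^2L^3\le h^{1+c_0}$. This is the only place where $\beta<1/2$ is used. Also
\[
E:=h^{-2}\E[\hat q\one_I]\le4\pi L+C .
\]
Choose $a_n,D_n$ so that the associated map $T_n$ satisfies \eqref{normal}. Proposition \ref{lower} gives $S\le C$ and, for fixed $\delta\le1/2$,
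\begin{equation}\label{rem}
h^{-2}\E\big[(\hat q-\cA_{R_0,\delta})\one_I\big]\le4\pi\log\frac1\delta+C .
\end{equation}
The integrand is nonnegative. On $\{s>4\delta\}$ it is at least $\hat q/2$, and it equals $\hat q$ if in addition $t<s/2$.

\emph{Step 1: compactness.} By Lemma \ref{apriori}, the laws of $T_n$ are tight, and we may fix $\delta$ with $\sup_zV(z,4\delta)\le1/4$. Given $y$, the negatives with $|y^-|\le2$ and $s>4\delta$ then have mass at least $1/4$. Hence \eqref{rem} gives
\begin{equation}\label{H1}
\E\Big[\min\Big\{1,\frac{b^2+t^2}{1+|y|^2}\Big\}\one_I\Big]\le Ch^2 .
\end{equation}
It follows that $b\le Ch$, and that $Z_n=(T_n(x^+)-T_n(x))/\sigma(x)$ is tight. Moreover, for every $F\in C_c^1(\R^2)$, the sequence $\cD(F\circ T_n)$ is bounded and $L\cJ(F\circ T_n)\to0$. By \eqref{smooth}, \eqref{close} and compactness in $BV$, the sequence $F\circ T_n$ is precompact in $L^1_{\rm loc}$ and its limits lie in $H^1(\D)$.

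Take for $F$ truncations of the two coordinates, and use tightness. Along a subsequence $T_n\to T$ in measure, where $F\circ T\in H^1(\D)$ for all $F\in C_c^1$. In particular $T$ has an approximate gradient almost everywhere. We may also assume that $b/h\to b_0$, and that $(x,\xi,Z_n)$ converges in law to some $(x,\xi,Z)$. From now on $\nu$ and $V$ refer to the limit $T$. By Lemma \ref{apriori}, $\nu$ has no atoms.

A change of variables in $x$ shows that $\one_{\{|\xi|\le L\}}\Delta(F\circ T_n)/\sigma$ converges to $\nabla(F\circ T)\cdot\xi$ in the sense of distributions in $(x,\xi)$. Its part on $J$ tends to zero in $L^1$. Its part on $I$ is bounded in $L^2$, and differs from $\nabla F(T(x))\cdot Z_n$ by a quantity tending to zero in probability. Therefore
\begin{equation}\label{mean}
\E[Z\mid x,\xi]=\nabla T(x)\,\xi,\qquad\text{and so}\qquad \E\big[|Z|^2\mid x\big]\ge|\nabla T(x)|^2 .
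\end{equation}
By \eqref{H1} and Fatou's lemma, $\int|\nabla T|^2/(1+|T|^2)\,dx<\infty$. Truncation and Poincar\'e's inequality give $\log(1+|T|^2)\in H^1(\D)$. By Trudinger's inequality, $T\in L^p$ for every finite $p$. Hence $T\in W^{1,p}(\D)$ for every $p<2$.

Fatou's lemma in \eqref{rem} gives, for all $\delta\le1/2$,
\begin{equation}\label{macro}
\int_\D\Big(b_0^2\rho(x)+\E\big[|Z|^2\mid x\big]\Big)\int_{\{|y'-T(x)|>4\delta\}}\frac{\nu(dy')}{|y'-T(x)|^2}\,dx\le4\pi\log\frac1\delta+C .
\end{equation}

\emph{Step 2: $\nu$ is absolutely continuous.} Let
\[
m(r)=\iint_{\{|T(x)-T(x')|\le r\}}|\nabla T(x)|^2\,dx\,dx'.
\]
Let $e_i$ be the integral of $|\nabla T(x)|^2/|T(x)-T(x')|^2$ over $2^{-i-1}<|T(x)-T(x')|\le2^{-i}$. By \eqref{mean} and \eqref{macro}, $\sum_{i=1}^ke_i\le Ck$. Since $\nu$ has no atoms, $4^jm(2^{-j})\le\sum_{i\ge j}4^{j-i}e_i$. Thus $\sum_{j=1}^k4^jm(2^{-j})\le Ck$, and $m(r)\le Cr^2$ along a sequence $r\to0$.

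Let $\tau=T_\#(|\nabla T|\,dx)$. Since $2|\nabla T(x)||\nabla T(x')|\le|\nabla T(x)|^2+|\nabla T(x')|^2$, along this sequence
\[
\int\tau(B(z,r/2))^2\,dz\le Cr^2m(r)\le Cr^4 .
\]
Hence $\tau$ has a density in $L^2$, and its Hardy--Littlewood maximal function $\tau^*$ is in $L^2$. For $r\le1/4$, apply the Sobolev--Poincar\'e inequality to $F\circ T$, where $F$ is a cutoff between $B(z,r)$ and $B(z,2r)$. By \eqref{normal} this function vanishes on mass at least $1/2$, so
\[
V(z,r)^{1/2}\le Cr^{-1}\tau(B(z,2r))\le Cr\,\tau^*(z).
\]
The averages $V(\cdot,r)/\pi r^2$ are thus dominated by one integrable function. Therefore $\nu$ has a density $\rho_Y$.

\emph{Step 3: equality.} There is a set $\D_0$ of full measure which is a countable union of sets on which $T$ is Lipschitz, and the area formula holds on $\D_0$. By Step 2, $\det\nabla T\ne0$ almost everywhere. After removing a null set from $\D_0$,
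\[
\rho_Y(y)=\sum_{x\in\D_0\cap T^{-1}(y)}\frac{\rho(x)}{|\det\nabla T(x)|}\quad\text{for almost every }y.
\]
When $T(x)$ is a Lebesgue point of $\rho_Y$, the inner integral in \eqref{macro} is $(2\pi\rho_Y(T(x))+o(1))\log\frac1\delta$. Dividing by $2\pi\log\frac1\delta$ and using Fatou's lemma, we obtain
\begin{equation}\label{distortion}
\int_\D\Big(b_0^2\rho+\E\big[|Z|^2\mid x\big]\Big)\rho_Y(T(x))\,dx\le2 .
\end{equation}
On the other hand, $\E[|Z|^2\mid x]\ge|\nabla T|^2\ge2|\det\nabla T|$ and $\rho_Y\circ T\ge\rho/|\det\nabla T|$. The integral is thus at least $2\int\rho=2$, and every inequality is an equality. We conclude that $b_0=0$, that $Z=\nabla T\,\xi$, that $\nabla T$ is almost everywhere a nonzero multiple of an orthogonal matrix, and that $T$ is injective on a set of full measure, which we again call $\D_0$. In particular $Z_n\to\nabla T\,\xi$ in probability.

\emph{Step 4: orientation.} Fix $0\le\varphi\in C_c^\infty(\D)$. Define $\Psi(T(x))=\varphi(x)\,\mathrm{sgn}\det\nabla T(x)$ for $x\in\D_0$, and $\Psi=0$ elsewhere. Write $T=(T^1,T^2)$. For $F\in C_c^\infty(\R^2)$,
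\[
\int\Psi\,\partial_1F\,dy=\int\varphi\;d(F\circ T)\wedge dT^2=-\int(F\circ T)\;d\varphi\wedge dT^2 .
\]
The integration by parts is valid because $T^2$ may be replaced by a truncation in $H^1$. Since $|\nabla T^2|^2=|\det\nabla T|$, Cauchy--Schwarz and the area formula bound the right side by $\|F\|_2\|\nabla\varphi\|_2$. The same holds for $\partial_2$. Hence $\nabla\Psi\in L^2$, and so $\nabla\Psi_+\in L^2$.

By mollifying and cutting off, choose uniformly bounded $\Psi_k\in C_c^\infty$ with $\Psi_k\to\Psi_+$ almost everywhere and $\|\nabla\Psi_k\|_2\le C$. Step 3 gives $\|\nabla(\Psi_k\circ T)\|_2\le\|\nabla\Psi_k\|_2$. Step 2 gives $\Psi_k\circ T\to\varphi\one_{\{\det\nabla T>0\}}$ almost everywhere. So the indicator of $\{\det\nabla T>0\}$ lies in $H^1_{\rm loc}$, and is therefore constant.

By Weyl's lemma, $T$ or $\overline T$ is holomorphic. It is nonconstant, hence open, and it is injective off a null set. It is therefore injective. Finally, Proposition \ref{adapt} turns the convergence of $T_n$ and $Z_n$ into the stated convergence of $y^n$, and $b_0=0$ means that $D_n/\sqrt N\to\infty$.
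\end{proof}

\subsection{Consistency and the Limiting Minimizers}
\begin{proof}[Proof of Theorem \ref{thm:cons}]
We continue with the subsequence above, reflecting if necessary so that $T$ is holomorphic. It suffices to prove
\begin{equation}\label{liminf}
\liminf_{n\to\infty}\,(E-4\pi L)\ge\cQ(T).
\end{equation}
Indeed, for embeddings within $o(M/N)$ of the infimum, \eqref{transfer} and Proposition \ref{upper} then force $\cQ(T)=\inf\cQ$. They also give the matching lower bound for $\inf\NCE_n$, and \eqref{QW} converts both statements into those of the theorem.

Fix $R\ge R_0$ and $\delta\le1/2$, and write $\hat q=\cA_{R,\delta}+(\hat q-\cA_{R,\delta})$. By Proposition \ref{lower}, the first part contributes at least
\begin{equation}\label{p1}
4\pi\log\frac\delta{Rh}-C\Big((\log R)^{-1/5}+\big(\log\tfrac1\delta\big)^{-1/5}\Big)
\end{equation}
to $E$. The second part is nonnegative. We apply Fatou's lemma to it on the disjoint regions $|x-x^-|\ge\epsilon$ and $|x-x^-|\le\sigma(x)/\epsilon$, and then let $\epsilon\to0$. Below $\phi$ is uniform on $(-\pi/2,\pi/2)$. Averaging $\Pi$ over $\phi_0$ gives the law of $s/(2\cos\phi)$, and $\E\log(2\cos\phi)=0$.

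\emph{Distant negatives.} Here $\eta_*\to0$, $t/s\to0$ and $Z_n\to T'(x)\xi$ in probability. By Lemma \ref{circle}, the integrand is at least $q\big(\Pi((\delta,\infty))-o(1)\big)$. Averaging over $\xi$, the contribution to $E$ is in the limit at least
\begin{equation}\label{p2}
2\,\E_\phi\int\big(P_T(x^-,2\delta\cos\phi)-2\pi\log(2\delta\cos\phi)\big)\,\mu(dx^-)\ge2\int P_T\,d\mu+4\pi\log\frac1\delta .
\end{equation}

\emph{Close negatives.} Write $x^-=x+\sigma(x)\xi'$, so that $\mu(dx^-)=(1+o(1))h^2\,d\xi'$. Put $\Lambda=|T'(x)|/\sqrt{\rho(x)}$. The convergence of $Z_n$ applies to $\xi'$ as well as to $\xi$. Since $b_0=0$, we have, locally in measure,
\[
t/h\to\Lambda|\xi|,\qquad s/h\to\Lambda|\xi'|,\qquad \hat q\to\log\big(1+|\xi|^2/|\xi'|^2\big).
\]
By Lemma \ref{circle}, the integrand is at least $\hat q\,\Pi([0,Rh))$ minus an error, which is $CR^{-1/8}$ if $t\ge s/2$ and $Cq\eta_*^{1/6}$ otherwise. The integral in $\xi'$ of the limiting error is at most
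\[
C|\xi|^2R^{-1/48}\Big(1+\log_+\frac R{\Lambda|\xi|}\Big),
\]
whose expectation is $O(R^{-1/48}\log R)$. By \eqref{core}, the main term contributes
\begin{equation}\label{p3}
\E\int_{|\xi'|<2R\cos\phi/\Lambda}\log\Big(1+\frac{|\xi|^2}{|\xi'|^2}\Big)d\xi'\ge4\pi\log R-4\pi\int\log\Lambda\,d\mu+2\pi(\gamma-\log2).
\end{equation}
Add \eqref{p1}, \eqref{p2} and \eqref{p3}, and let $R\to\infty$ and $\delta\to0$. This proves \eqref{liminf}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $T$ be holomorphic with $\cW(T)<\infty$, and let $\Gamma(z,x)=\log\frac{T(z)-T(x)}{z-x}$ be its Grunsky kernel. The integrand of \eqref{W} at $(z,x)$ is $|\partial_z\Gamma-\bar x/(1-\bar xz)|^2$. For holomorphic $F$ with $F'\in L^2(\D)$, expansion in power series gives
\[
\frac1\pi\int_\D F'(z)\,\frac x{1-x\bar z}\,dz=F(x)-F(0),
\]
where $dz$ is area. Expanding the square,
\begin{equation}\label{grunsky}
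\cW(T)=\cW(\mathrm{id})+\frac1\pi\iint|\partial_z\Gamma|^2\,dz\,\mu(dx)-2\,\mathrm{Re}\int\big(\Gamma(x,x)-\Gamma(0,x)\big)\,\mu(dx).
\end{equation}
The last integrand is holomorphic and vanishes at $0$. It is integrable by Cauchy--Schwarz, so it is an $L^1$ limit of polynomials without constant term. If all moments vanish, its integral is zero. Then $\cW(T)\ge\cW(\mathrm{id})$, with equality only if $\partial_z\Gamma=0$, that is, only if $T$ is affine. Convergence follows from Theorems \ref{thm:conf} and \ref{thm:cons} by considering subsequences.

Conversely, if a minimizer maps onto a round disc, we may choose the chart so that the identity is a minimizer. For $T(z)=z+\epsilon z^{k+1}$ with small $\epsilon\in\C$, \eqref{grunsky} reads $\cW(T)=\cW(\mathrm{id})-2k\,\mathrm{Re}\big(\epsilon\int x^k\,d\mu\big)+O(|\epsilon|^2)$. All moments must therefore vanish.
\end{proof}

\subsection{Tearing Above the Threshold}
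\begin{proof}[Proof of Theorem \ref{thm:phase}]
Note that $4\pi h^2L\sim\frac{\log N}{eN}$ and $M=h^{-2\beta+o(1)}$. For $\beta\le1/2$ the upper bound is Proposition \ref{upper}.

For $\beta>1/2$, tile the plane by squares of side $\delta=L^2/(Mh)=h^{2\beta-1+o(1)}$. Let $z_i\in\mathbb Z^2$ index the square containing $X_i$, and put $y_i=n(X_i+nz_i)$. Pairs $(i,j)$ in different squares have mass $O(hL/\delta)$ and loss $O(L)$, so they contribute $O(Mh^2)$. For the other pairs use $\ell^{(M)}_{ij}\le M\ell^{(1)}_{ij}$. Negatives in other squares add $O(n^{-2})$ to $\ell^{(1)}_{ij}$. Negatives in the same square are estimated as in \eqref{upcont}, with $T=\mathrm{id}$ and $|x-x^-|\le2\delta$. By \eqref{core},
\[
\NCE_n(y)\le Mh^2\Big(4\pi\log\frac\delta h+o(L)\Big)=4\pi\big(2-2\beta+o(1)\big)Mh^2L .
\]

For the lower bound we claim that, for each $\vartheta\in(0,1]$ and along any subsequence,
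\begin{equation}\label{tearbound}
\Tear(y^n)\le h^\vartheta\quad\Longrightarrow\quad\NCE_n(y^n)\ge4\pi(\vartheta-o(1))Mh^2L .
\end{equation}
Fix $0<\vartheta'<\vartheta$. Consider the grid squares $\Omega\subset B(0,1-\sqrt h)$ of side $h^{1-\vartheta'}$, which have total mass $1-o(1)$. After conditioning on such a square, the parameter $h_\Omega$ is comparable to $h^{\vartheta'}$. By \eqref{transfer} and Markov's inequality, squares of total mass $1-o(1)$ satisfy
\[
\P(J\mid x\in\Omega)\le h^{(\vartheta+\vartheta')/2}\le h_\Omega^{1+c_0}
\]
for some fixed $c_0>0$. Each of them is a configuration, and has $E_0\ge4\pi\vartheta'L-C$ by Proposition \ref{lower}. Sum \eqref{localize} over these squares, use \eqref{transfer}, and let $\vartheta'\to\vartheta$. This proves \eqref{tearbound}.

Now let $\NCE_n(y^n)\le(1+o(1))\inf\NCE_n$. The upper bound gives $\Tear(y^n)\le L^2\,\NCE_n(y^n)\le h^{2-2\beta-o(1)}$. So \eqref{tearbound} applies with every $\vartheta<\min\{1,2-2\beta\}$, which proves the formula for $\inf\NCE_n$. If $\beta>1/2$ and $\Tear(y^n)\le h^\vartheta$ along a subsequence for some $\vartheta\in(2-2\beta,1]$, then \eqref{tearbound} contradicts the upper bound. Hence $\Tear(y^n)=h^{2-2\beta+o(1)}=N^{\beta-1+o(1)}$.
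\end{proof}

\section{Appendix}
\subsection*{Derivation of the Bounds \eqref{sandwich}}
Let $u_m=w_{ik_m}/w_{ij}$ and $U_m=1+u_1+\dots+u_m$, so that $\ell^{(m)}=\E\log U_m$. The upper bound is the subadditivity of $\log(1+u)$. By concavity, independence and Jensen's inequality,
\[
\ell^{(m)}-\ell^{(m-1)}=\E\log\Big(1+\frac{u_m}{U_{m-1}}\Big)\ge\E\,\frac{\log(1+u_m)}{U_{m-1}}\ge\ell^{(1)}e^{-\ell^{(m-1)}} .
\]
Hence $e^{\ell^{(m)}}\ge e^{\ell^{(m-1)}}+\ell^{(1)}$, and the lower bound follows by induction from $\ell^{(0)}=0$.

\subsection*{Derivation of the Limiting Energy}
Changing variables,
\[
P_T(x',\delta)=\int_{T(\D)\setminus B(T(x'),\delta)}\frac{dy}{|y-T(x')|^2}+2\pi\log\delta .
\]
In polar coordinates this is nondecreasing in $\delta$, and constant as long as $B(T(x'),\delta)\subset T(\D)$. To find the constant, let $\zeta=(x-x')/(1-\overline{x'}x)$ and write $T(x)-T(x')=\zeta e^{F(\zeta)}$ with $F$ holomorphic on $\D$. Then
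\[
\mathrm{Re}\,F=\log|T(x)-T(x')|+G(x,x'),\qquad e^{\mathrm{Re}\,F(0)}=(1-|x'|^2)|T'(x')| .
\]
In the variable $\zeta$ the integrand of $P_T$ is $|1/\zeta+F'(\zeta)|^2$, and the two summands are orthogonal on circles centered at $0$. As $\delta\to0$, the excluded set is asymptotic to the disc $|\zeta|\le\delta e^{-\mathrm{Re}\,F(0)}$. Hence
\[
P_T(x')=2\pi\log\big((1-|x'|^2)|T'(x')|\big)+\int_\D|F'|^2 .
\]
By conformal invariance of the Dirichlet integral, the last term has $\mu$-average $\pi\cW(T)$. Together with $4\pi L=2\pi\log(2\pi eN)$ and $2\pi h^2=1/(eN)$, this gives \eqref{QW}. For the identity we have $\int_\D|F'|^2=-\pi\log(1-|x'|^2)$, which is integrable.

Finally, with $u=\delta^2/d^2$, the integral in \eqref{core} equals $\pi d^2\big(\log u+(1+u)\log(1+1/u)\big)$, and $1\le(1+u)\log(1+1/u)\le1+1/u$. The second identity in \eqref{core} holds because $|\xi|^2/2$ is a standard exponential variable and $\int_0^\infty u\log u\,e^{-u}\,du=1-\gamma$.

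\begin{thebibliography}{99}
\bibitem{AHK} S. Arora, W. Hu and P. K. Kothari, \emph{An analysis of the t-SNE algorithm for data visualization}, COLT, 2018.
\bibitem{AIMO} K. Astala, T. Iwaniec, G. J. Martin and J. Onninen, \emph{Extremal mappings of finite distortion}, Proc. London Math. Soc. 91 (2005).
\bibitem{AF} A. Auffinger and D. Fletcher, \emph{Equilibrium distributions for t-distributed stochastic neighbour embedding}, arXiv:2304.03727.
\bibitem{BSV} N. Bergam, S. Snoeck and N. Verma, \emph{t-SNE exaggerates clusters, provably}, ICLR, 2026.
\bibitem{BBH} F. Bethuel, H. Brezis and F. H\'elein, \emph{Ginzburg--Landau Vortices}, Birkh\"auser, 1994.
\bibitem{BBK} J. N. B\"ohm, P. Berens and D. Kobak, \emph{Unsupervised visualization of image datasets using contrastive learning}, ICLR, 2023.
\bibitem{BIK} D. Burago, S. Ivanov and Y. Kurylev, \emph{A graph discretization of the Laplace--Beltrami operator}, J. Spectr. Theory 4 (2014).
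\bibitem{CM} T. T. Cai and R. Ma, \emph{Theoretical foundations of t-SNE for visualizing high-dimensional clustered data}, J. Mach. Learn. Res. 23 (2022).
\bibitem{CHMP} J. Calder, Z. Huang, R. Murray and A. Pickarski, \emph{On the continuum limit of t-SNE for data visualization}, arXiv:2604.12041.
\bibitem{Car} T. Carleman, \emph{\"Uber ein Minimalproblem der mathematischen Physik}, Math. Z. 1 (1918).
\bibitem{DBHK} S. Damrich, J. N. B\"ohm, F. A. Hamprecht and D. Kobak, \emph{From t-SNE to UMAP with contrastive learning}, ICLR, 2023.
\bibitem{NOMAD} B. Duderstadt, Z. Nussbaum and L. van der Maaten, \emph{NOMAD Projection}, arXiv:2505.15511.
\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein and D. Slep\v cev, \emph{Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator}, Found. Comput. Math. 20 (2020).
\bibitem{HM} N. Haridas and R. Murray, \emph{On the abundance of critical points of the t-SNE energy}, arXiv:2609.04379.
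\bibitem{HWR} H. Huang, Y. Wang and C. Rudin, \emph{Navigating the effect of parametrization for dimensionality reduction}, arXiv:2411.15894.
\bibitem{LO} R. Langevin and J. O'Hara, \emph{Conformally invariant energies of knots}, J. Inst. Math. Jussieu 4 (2005).
\bibitem{LM} R. Li and E. Mossel, \emph{Some theoretical limitations of t-SNE}, arXiv:2604.13295.
\bibitem{LS} G. C. Linderman and S. Steinerberger, \emph{Clustering with t-SNE, provably}, SIAM J. Math. Data Sci. 1 (2019).
\bibitem{Mul} S. M\"uller, \emph{Higher integrability of determinants and weak convergence in $L^1$}, J. Reine Angew. Math. 412 (1990).
\bibitem{MP} R. Murray and A. Pickarski, \emph{Large data limits and scaling laws for tSNE}, arXiv:2410.13063.
\bibitem{OH} J. O'Hara, \emph{Renormalization of potentials and generalized centers}, Adv. Appl. Math. 48 (2012).
\bibitem{RS} B. Rodin and D. Sullivan, \emph{The convergence of circle packings to the Riemann mapping}, J. Differential Geom. 26 (1987).
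\bibitem{Oord} A. van den Oord, Y. Li and O. Vinyals, \emph{Representation learning with contrastive predictive coding}, arXiv:1807.03748.
\bibitem{vdMH} L. van der Maaten and G. Hinton, \emph{Visualizing data using t-SNE}, J. Mach. Learn. Res. 9 (2008).
\bibitem{vdMW} L. van der Maaten and K. Weinberger, \emph{Stochastic triplet embedding}, IEEE Workshop on Machine Learning for Signal Processing, 2012.
\bibitem{WI} T. Wang and P. Isola, \emph{Understanding contrastive representation learning through alignment and uniformity on the hypersphere}, ICML, 2020.
\bibitem{Whi} N. Whiteley, \emph{Similarity search generalisation in contrastive learning with InfoNCE loss}, arXiv:2607.09405.
\bibitem{Zim} R. S. Zimmermann, Y. Sharma, S. Schneider, M. Bethge and W. Brendel, \emph{Contrastive learning inverts the data generating process}, ICML, 2021.
\end{thebibliography}

\end{document}
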